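# A Short Proof of Convergence and Perfect-Graph Optimality for a Message-Passing Scheduling Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Paschalidis, Huang and Lai schedule wireless links by running a dual gradient projection method on a barrier version of the clique relaxation of the Maximum Weighted Independent Set (MWIS) problem. We give a short, self-contained proof of their main result. For a fixed barrier parameter and a sufficiently small stepsize, the iterates converge to an optimal primal-dual pair, with dual error $O(1/n)$ after $n$ steps. If the graph is perfect and the relaxation has a unique optimum, the primal limits tend to an MWIS as the barrier parameter vanishes. The convergence proof needs only a local bound on the dual variables and a one-step inequality. It uses no derivative of the dual function and no duality theorem. Perfection enters through a classical induction, which we include. The proof covers a wider stepsize range than the original and gives explicit constants.**

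***Index Terms*—Link scheduling, independent sets, perfect graphs, dual methods, message-passing.**

## I. Introduction

Wireless links that interfere with one another cannot be served in the same time slot. This constraint is recorded in a *conflict graph* $\mathscr G$, which has a node for each link and an edge for each interfering pair. A schedule is an independent set of $\mathscr G$, and the policy of Tassiulas and Ephremides [2] asks for the heaviest one under weights determined by the backlogs.

Paschalidis, Huang and Lai [1] proposed a distributed algorithm for this task. Each clique of $\mathscr G$ carries a price. Each node chooses a fractional activity level in response to the prices of its cliques, and a price rises when its clique is overloaded. The main result of [1] has two parts. With a small stepsize, the iteration solves a barrier version of the clique relaxation at rate $O(1/n)$ [1, Thm. IV.3]. On a perfect graph whose relaxation has a unique optimum, driving the barrier parameter to zero yields an MWIS [1, Thm. IV.4].

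We prove both parts, with no added hypotheses, from elementary calculus and the definition of a perfect graph. The simplification comes from proving convergence *before* optimality. A high price cannot rise, so the prices have a cluster point. A single inequality shows that they converge to this point and gives the rate. The limit is a fixed point of the update, and this certifies that it is optimal. We therefore never need to establish in advance that optimal solutions exist or that the duality gap is zero.

Sec. II compares the argument with earlier ones and credits its ingredients. Sec. III sets up the problem. Sec. IV states the two theorems, and Sec. V draws a consequence for rounding. Sec. VI concludes, and the proofs are collected in Sec. VII.

**Notational Conventions:** Vectors are bold columns, and a prime denotes transposition. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the $i$th unit vector, and $\|\cdot\|$ for the Euclidean norm. Inequalities, the floor $\lfloor\cdot\rfloor$, and $[\cdot]_+=\max\{\cdot,0\}$ act coordinatewise.

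## II. Related Work

Sanghavi, Shah and Willsky [3] used a barrier and dual coordinate descent to find the MWIS of a bipartite graph when it is unique. The algorithm of [1] works with clique constraints in place of edge constraints. Its analysis computes the dual function in closed form, differentiates it, and bounds the variation of the gradient. It then invokes a convergence theorem for gradient projection, a separate rate theorem, strong duality, the convergence of barrier methods, and the polyhedral description of perfect graphs.

The shortest earlier route we know replaces the closed forms with the general theory of dual methods for strongly convex programs, as presented by Yu and Neely [4, Assumption 2, Lemmas 7 and 8]. Table I compares that route with the present one.

**TABLE I. Steps in the general route and their replacements.**

| Purpose | General route | This paper |
|---|---|---|
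| Optimal multipliers, zero gap | Strong duality theorem | The limit is a fixed point |
| Progress in one step | Danskin's theorem, Lipschitz gradient, descent lemma | The definition of the dual function, used twice, and a scalar slope bound |
| Vanishing barrier | Barrier convergence theorem | The one-line estimate (10) |
| Integrality | Weighted coloring, rational points of a polytope | Weighted coloring of $\lfloor k\mathbf y\rfloor$ |

The individual devices have precedents. The inequality in Lemma IV.2 and its telescoping are standard for smooth convex functions [5]. Using convexity at the new iterate in place of the descent lemma appears in line-search analyses such as [6]. It costs a factor of two in stepsize relative to [4], which the range claimed in [1] easily absorbs. The counting behind our stepsize condition follows Low and Lapsley [7], and Lemma IV.1 is a threshold argument of the kind Neely uses to bound queues [8]. Estimate (10) is a form of the usual barrier gap bound [9, Sec. 11.2].

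The exactness of the clique relaxation on perfect graphs is due to Lovász, Fulkerson and Chvátal [10]–[12]. Lemma VII.1 is Lovász's replication argument in weighted form; see [13, Sec. 9.2]. We claim no improvement on that induction, and include it so that no part of the work rests on a citation. Our contribution is the shorter overall route to the result of [1].

## III. Background Material and the Clique Relaxation

Let $\mathscr G$ have nodes $1,\dots,N$, maximum degree $D$, and weights $\mathbf w\ge\mathbf 0$. Put $W=\max_i w_i$. We identify an independent set, possibly empty, with its incidence vector, and let $\alpha$ be the largest weight of such a set. The graph is *perfect* if every induced subgraph can be properly colored with as many colors as its largest clique has nodes.

Fix a family $\mathscr S=\{\mathscr C_1,\dots,\mathscr C_M\}$ of distinct nonempty cliques, with $M\times N$ incidence matrix $\mathbf A$. The relaxation is

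$$
\max_{\mathbf x\in\mathscr P}\ \mathbf w'\mathbf x,\qquad \mathscr P=\{\mathbf x\in[0,1]^N:\ \mathbf A\mathbf x\le\mathbf 1\}. \tag{1}
$$

Every independent set lies in $\mathscr P$. When $\mathscr S$ consists of all maximal cliques, (1) is the *clique relaxation*.

A clique has at most $D+1$ nodes, and a node lies in at most $2^D$ cliques. Hence $M\le N2^D$. With $\kappa=(D+1)2^D$, the Cauchy–Schwarz inequality gives, for every $\mathbf d\in\mathbb R^M$,

$$
\|\mathbf A'\mathbf d\|^2=\sum_i\Big(\sum_{j:\,i\in\mathscr C_j}d_j\Big)^2\le 2^D\sum_j|\mathscr C_j|\,d_j^2\le\kappa\|\mathbf d\|^2. \tag{2}
$$

## IV. Gradient Projection Phase

For $\epsilon>0$, the barrier problem is

$$
\max_{\mathbf x\in\mathscr P\cap(0,1)^N} f(\mathbf x),\qquad f(\mathbf x)=\mathbf w'\mathbf x+\epsilon\sum_i\log\big(x_i(1-x_i)\big). \tag{3}
$$

Its dual is to minimize, over prices $\boldsymbol\theta\ge\mathbf 0$, the function

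$$
q(\boldsymbol\theta)=\max_{\mathbf x\in(0,1)^N}L(\mathbf x,\boldsymbol\theta),\qquad L(\mathbf x,\boldsymbol\theta)=f(\mathbf x)+\boldsymbol\theta'(\mathbf 1-\mathbf A\mathbf x).
$$

The function

$$
h(t)=\frac{\epsilon}{1-t}-\frac{\epsilon}{t}
$$

maps $(0,1)$ onto $\mathbb R$, with slope $\epsilon/(1-t)^2+\epsilon/t^2\ge8\epsilon$. Since $\partial L/\partial x_i=w_i-(\mathbf A'\boldsymbol\theta)_i-h(x_i)$, the function $L(\cdot,\boldsymbol\theta)$ is strictly concave, and its maximizer $\mathbf x(\boldsymbol\theta)$ is determined by

$$
h(x_i(\boldsymbol\theta))=w_i-(\mathbf A'\boldsymbol\theta)_i. \tag{4}
$$

Formula (8) of [1] is the explicit solution of this equation; we will not need it. The slope bound gives

$$
\|\mathbf x(\boldsymbol\theta)-\mathbf x(\boldsymbol\nu)\|\le\frac{\|\mathbf A'(\boldsymbol\theta-\boldsymbol\nu)\|}{8\epsilon}. \tag{5}
$$

In particular, $\mathbf x(\cdot)$, $q$, and the slack vector $\mathbf s(\boldsymbol\theta)=\mathbf 1-\mathbf A\mathbf x(\boldsymbol\theta)$ are continuous. Fig. 1 gives the algorithm in this notation.

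> 1) Choose $\boldsymbol\theta^{(0)}\ge\mathbf 0$. The choice in [1] is $\theta_j^{(0)}=\max_{i\in\mathscr C_j}w_i$.
> 2) For $n=0,1,\dots$:
>    a) each node $i$ computes $x_i^{(n)}=x_i(\boldsymbol\theta^{(n)})$ and reports it to its neighbors;
>    b) the prices become $\boldsymbol\theta^{(n+1)}=[\boldsymbol\theta^{(n)}-\gamma\,\mathbf s(\boldsymbol\theta^{(n)})]_+$.

Fig. 1. The gradient projection algorithm of [1], with an arbitrary nonnegative start.

We assume throughout that

$$
0<\gamma\le\frac{4\epsilon}{\kappa}. \tag{6}
$$

This contains the range $0<\gamma<\epsilon\,2^{-(3D+5)/2}(D+1)^{-3/2}$ of [1], since the ratio of the upper endpoints is $2^{(D+9)/2}\sqrt{D+1}$.

The analysis rests on two lemmas, proved in Secs. VII-A and VII-B.

**Lemma IV.1** *Every price $\theta_j^{(n)}$ lies in $[0,B]$, where*
$$B=\max\{\|\boldsymbol\theta^{(0)}\|_\infty,\ W+(D+1)\epsilon+\gamma D\}.$$

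**Lemma IV.2** *Assume (6). For $\boldsymbol\theta,\boldsymbol\nu\ge\mathbf 0$ and $\boldsymbol\theta^+=[\boldsymbol\theta-\gamma\mathbf s(\boldsymbol\theta)]_+$,*

$$
2\gamma\big(q(\boldsymbol\theta^+)-q(\boldsymbol\nu)\big)\le\|\boldsymbol\theta-\boldsymbol\nu\|^2-\|\boldsymbol\theta^+-\boldsymbol\nu\|^2. \tag{7}
$$

The next two theorems are numbered as their counterparts in [1]. Their proofs are in Secs. VII-C and VII-D.

**Theorem IV.3** *For any graph, any clique family $\mathscr S$, any $\epsilon>0$, and any $\gamma$ satisfying (6), the iterates in Fig. 1 converge to a pair $(\mathbf x^\epsilon,\boldsymbol\theta^*)$. The vector $\mathbf x^\epsilon$ is the unique solution of (3), $\boldsymbol\theta^*$ solves the dual, and $f(\mathbf x^\epsilon)=q(\boldsymbol\theta^*)$. For $n\ge1$,*

$$
0\le q(\boldsymbol\theta^{(n)})-q(\boldsymbol\theta^*)\le\frac{MB^2}{2\gamma n}. \tag{8}
$$

*In particular, $O(1/\sigma)$ iterations suffice for dual accuracy $\sigma$.*

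**Theorem IV.4** *Suppose that $\mathscr G$ is perfect, that $\mathscr S$ consists of all its maximal cliques, and that (1) has a unique optimal solution $\mathbf x^*$. Then $\mathbf x^*$ is the unique MWIS, and the limits $\mathbf x^\epsilon$ of Theorem IV.3 tend to $\mathbf x^*$ as $\epsilon\to0$.*

The uniqueness hypothesis is the one made in [1], and it cannot be dropped. On a single edge with equal positive weights, symmetry gives $x_1^\epsilon=x_2^\epsilon$ for every $\epsilon$.

Our argument also avoids a faulty step in the proof of [1, Lemma VIII.1]. That proof compares the $\ell_1$ and $\ell_2$ norms of a vector in $\mathbb R^M$ as if $M\le(D+1)2^{D+1}$, which fails on long paths. The Lipschitz bound stated there is nevertheless true, by (2) and (5).

## V. Estimation Phase

The second phase of [1] assigns values to the fractional coordinates of $\mathbf x^*$. Under the hypotheses of Theorem IV.4 there are none, so it returns the MWIS unchanged.

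Under the same hypotheses, one can also fix a single $\epsilon$ and round a finite iterate. Lee, Pacchiano and Jordan [14] give guarantees of this type for entropy-regularized message passing. The following corollary, proved in Sec. VII-E, is not needed for the main result.

**Corollary V.1** *Assume (6) and the hypotheses of Theorem IV.4. Let $\Delta>0$ be such that every independent set other than $\mathbf x^*$ has weight at most $\alpha-\Delta$. Then, for $n\ge1$,*

$$
\|\mathbf x^{(n)}-\mathbf x^*\|_\infty\le\frac{N\epsilon}{\Delta}+B\sqrt{\frac{M}{8\epsilon\gamma n}}.
$$

*Hence, if $\epsilon\le\Delta/(4N)$ and $n>2MB^2/(\epsilon\gamma)$, rounding each coordinate of $\mathbf x^{(n)}$ to the nearest integer gives the MWIS.*

For integer weights one may take $\Delta=1$.

## VI. Conclusions

Convergence of the algorithm of [1], its rate, and the optimality of its limit all follow from bounded prices and inequality (7), provided the stepsize satisfies (6). This part of the argument sees the graph only through the sizes of its cliques and the number of cliques at a node. Perfection is used once, to color an induced subgraph. Together with uniqueness of the relaxed optimum, it identifies the vanishing-barrier limit as the MWIS.

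## VII. Proofs

### A. Proof of Lemma IV.1

*Proof:* The bound holds initially, and prices are nonnegative by construction. Consider one update from $\boldsymbol\theta\in[0,B]^M$, and write $\mathbf x=\mathbf x(\boldsymbol\theta)$. If $\theta_j\ge W+(D+1)\epsilon$, then (4) gives, for every $i\in\mathscr C_j$,

$$
\epsilon/x_i>-h(x_i)\ge\theta_j-w_i\ge(D+1)\epsilon .
$$

Thus $x_i<1/(D+1)$ on $\mathscr C_j$, so $s_j(\boldsymbol\theta)>0$ and the price does not rise. Otherwise $\theta_j<W+(D+1)\epsilon$, and the price rises by at most $\gamma D$ because $s_j(\boldsymbol\theta)\ge-D$. ∎

### B. Proof of Lemma IV.2

*Proof:* Write $\mathbf d=\boldsymbol\theta^+-\boldsymbol\theta$, $\mathbf s=\mathbf s(\boldsymbol\theta)$ and $\mathbf s^+=\mathbf s(\boldsymbol\theta^+)$. Since $q$ is defined as a maximum,

$$
q(\boldsymbol\theta)-q(\boldsymbol\nu)\le L(\mathbf x(\boldsymbol\theta),\boldsymbol\theta)-L(\mathbf x(\boldsymbol\theta),\boldsymbol\nu)=(\boldsymbol\theta-\boldsymbol\nu)'\mathbf s .
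$$

For the same reason, $q(\boldsymbol\theta^+)-q(\boldsymbol\theta)\le\mathbf d'\mathbf s^+$. Adding the two gives

$$
q(\boldsymbol\theta^+)-q(\boldsymbol\nu)\le\mathbf d'(\mathbf s^+-\mathbf s)+(\boldsymbol\theta^+-\boldsymbol\nu)'\mathbf s. \tag{9}
$$

By (5), (2) and (6), the first term on the right is

$$
(\mathbf A'\mathbf d)'\big(\mathbf x(\boldsymbol\theta)-\mathbf x(\boldsymbol\theta^+)\big)\le\frac{\|\mathbf A'\mathbf d\|^2}{8\epsilon}\le\frac{\|\mathbf d\|^2}{2\gamma}.
$$

The second term is at most $-(\boldsymbol\theta^+-\boldsymbol\nu)'\mathbf d/\gamma$. Indeed, in each coordinate either $s_j=-d_j/\gamma$, or else $s_j>-d_j/\gamma$ and $\theta_j^+=0\le\nu_j$. So $2\gamma$ times the right side of (9) is at most

$$
\|\mathbf d\|^2-2(\boldsymbol\theta^+-\boldsymbol\nu)'\mathbf d=\|\boldsymbol\theta-\boldsymbol\nu\|^2-\|\boldsymbol\theta^+-\boldsymbol\nu\|^2. \qquad∎
$$

### C. Proof of Theorem IV.3

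*Proof:* Taking $\boldsymbol\nu=\boldsymbol\theta$ in (7) shows that $q(\boldsymbol\theta^{(n)})$ is nonincreasing. By Lemma IV.1 the prices have a cluster point $\boldsymbol\theta^*\in[0,B]^M$, and continuity gives $q(\boldsymbol\theta^{(n)})\ge q(\boldsymbol\theta^*)$ for all $n$.

Now take $\boldsymbol\nu=\boldsymbol\theta^*$ in (7). The distance $\|\boldsymbol\theta^{(n)}-\boldsymbol\theta^*\|$ is nonincreasing and tends to zero along a subsequence. Hence $\boldsymbol\theta^{(n)}\to\boldsymbol\theta^*$ and $\mathbf x^{(n)}\to\mathbf x^\epsilon:=\mathbf x(\boldsymbol\theta^*)$. Summing the same inequality over the first $n$ steps, and using the monotonicity of $q(\boldsymbol\theta^{(n)})$, gives

$$
2\gamma n\big(q(\boldsymbol\theta^{(n)})-q(\boldsymbol\theta^*)\big)\le\|\boldsymbol\theta^{(0)}-\boldsymbol\theta^*\|^2\le MB^2 ,
$$

which proves (8).

Passing to the limit in the update gives $\boldsymbol\theta^*=[\boldsymbol\theta^*-\gamma\mathbf s(\boldsymbol\theta^*)]_+$. This says that $\mathbf s(\boldsymbol\theta^*)\ge\mathbf 0$ and $(\boldsymbol\theta^*)'\mathbf s(\boldsymbol\theta^*)=0$. Thus $\mathbf x^\epsilon$ is feasible for (3), and $f(\mathbf x^\epsilon)=q(\boldsymbol\theta^*)$. Every feasible $\mathbf y$ and every $\boldsymbol\nu\ge\mathbf 0$ satisfy $f(\mathbf y)\le L(\mathbf y,\boldsymbol\nu)\le q(\boldsymbol\nu)$, so both $\mathbf x^\epsilon$ and $\boldsymbol\theta^*$ are optimal. The primal solution is unique because $f$ is strictly concave. ∎

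### D. Proof of Theorem IV.4

We use the following form of Lovász's replication lemma [10], [13]. In scheduling terms, if the conflict graph is perfect and no clique holds more than $k$ packets, then $k$ slots suffice to send them all.

**Lemma VII.1** *Let $\mathscr G$ be perfect and let $k\ge0$ be an integer. If a nonnegative integer vector $\mathbf p$ has sum at most $k$ on every clique, then $\mathbf p$ is a sum of $k$ independent sets.*

*Proof:* We induct on $\mathbf 1'\mathbf p$, for all $k$ at once. If $\mathbf p\le\mathbf 1$, perfection lets us color its support with $k$ colors, some possibly unused.

Otherwise some $p_i\ge2$. By induction, $\mathbf p-\mathbf e_i=\mathbf z_1+\dots+\mathbf z_k$ for independent sets $\mathbf z_l$, and one of them, say $\mathbf z_1$, contains $i$. Consider the vector

$$
\mathbf p-\mathbf z_1=\mathbf e_i+\mathbf z_2+\dots+\mathbf z_k .
$$

Its sum on any clique is at most $k-1$: use the left side if the clique contains $i$, and the right side if it does not. By induction it is a sum of $k-1$ independent sets. Adding $\mathbf z_1$ gives $\mathbf p$. ∎

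We can now prove the theorem.

*Proof:* Let $\mathbf y\in\mathscr P$. Every clique lies in a maximal one, so Lemma VII.1 applies to $\lfloor k\mathbf y\rfloor$ and gives $\mathbf w'\lfloor k\mathbf y\rfloor\le k\alpha$. Dividing by $k$ and letting $k\to\infty$ gives $\mathbf w'\mathbf y\le\alpha$. Every MWIS is therefore optimal for (1), and so equals $\mathbf x^*$.

Next write $\mathbf x=\mathbf x^\epsilon$. By (4),

$$
\alpha-\mathbf w'\mathbf x=(\boldsymbol\theta^*)'\mathbf A(\mathbf x^*-\mathbf x)+\sum_i h(x_i)(x_i^*-x_i)\le N\epsilon. \tag{10}
$$

Here the first term is nonpositive, because $(\boldsymbol\theta^*)'\mathbf A\mathbf x=(\boldsymbol\theta^*)'\mathbf 1$ and $\mathbf A\mathbf x^*\le\mathbf 1$. Each term of the sum is at most $\epsilon$, because $x_i^*\in\{0,1\}$ and $-\epsilon/x_i<h(x_i)<\epsilon/(1-x_i)$.

By (10), every cluster point of $\mathbf x^\epsilon$ as $\epsilon\to0$ is optimal for (1), and hence equals $\mathbf x^*$. Since $\mathscr P$ is compact, $\mathbf x^\epsilon\to\mathbf x^*$. ∎

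### E. Proof of Corollary V.1

*Proof:* By Lemma VII.1, the vector $\mathbf y_k=\lfloor k\mathbf x^\epsilon\rfloor/k$ is an average of $k$ independent sets. If a fraction $\rho$ of them differ from $\mathbf x^*$, then

$$
\Delta\|\mathbf y_k-\mathbf x^*\|_\infty\le\Delta\rho\le\alpha-\mathbf w'\mathbf y_k .
$$

Letting $k\to\infty$ and using (10) gives $\|\mathbf x^\epsilon-\mathbf x^*\|_\infty\le N\epsilon/\Delta$.

It remains to convert dual error into primal error, which we do in the standard way (cf. [15]). The function $L(\cdot,\boldsymbol\theta^{(n)})$ has zero gradient at $\mathbf x^{(n)}$, and its Hessian is diagonal with entries at most $-8\epsilon$. Also, $L(\mathbf x^\epsilon,\boldsymbol\theta^{(n)})\ge f(\mathbf x^\epsilon)=q(\boldsymbol\theta^*)$. Taylor's formula and (8) therefore give

$$
4\epsilon\|\mathbf x^{(n)}-\mathbf x^\epsilon\|^2\le q(\boldsymbol\theta^{(n)})-L(\mathbf x^\epsilon,\boldsymbol\theta^{(n)})\le\frac{MB^2}{2\gamma n}.
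$$

The triangle inequality yields the stated bound. Under the given conditions on $\epsilon$ and $n$, that bound is less than $1/2$. ∎
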